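# Multitask Online Learning: The Minimax Cost of Task Dissimilarity on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achddou, Cesa-Bianchi and Laforgue (2024) bounded the regret of $N$ agents that solve related online problems and talk only to their neighbors. Their bounds were known to be tight only on special graphs. We determine, within a factor $O(\log^2N)$, how the minimax regret depends on task similarity. The result covers every graph, every profile of local task variances and every vector of activation frequencies. It is a packing formula in which each group of agents is weighted by its single-task regret. The formula is purely combinatorial on forests and unit disk graphs, and on all graphs when the activations are announced in advance. We also give an efficient algorithm that knows neither the graph nor the similarities and improves every bound in their main theorem, up to logarithmic factors. The gain can be polynomial in $N$.

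## 1 INTRODUCTION

An agent in a network can profit from another agent's data only if their tasks are similar and the data can reach it. This paper determines how the two requirements combine in online convex optimization with adversarial activations.

Without communication, $N$ agents have regret $O(\sqrt{NT})$ after $T$ rounds. On a complete network, Cesa-Bianchi et al. (2022) reduce this to $\widetilde O(\sqrt{(1+\sigma^2N)T})$, where $\sigma^2$ is the variance of the tasks. Achddou et al. (2024) treat arbitrary graphs by running that algorithm on every neighborhood. Their main theorem, which to our knowledge is still the best available, gives for instance
$$\widetilde O\Big(\sqrt{\gamma\,(1+\Delta^2N_{\max})\,T}\Big).$$
Here $\gamma$ is the domination number, $N_{\max}$ is the largest neighborhood size, and $\Delta$ bounds the distance between adjacent tasks. This bound requires a minimum dominating set to be known.

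Our main result (Theorems 3 and 4) is that the minimax regret is, up to a factor $O(\log^2N)$,
$$\sqrt T\ \sup\ r\sum_a v(C_a).$$
The supremum is over scales $r$ and groups of agents $C_1,C_2,\dots$ that the similarity constraints allow to be $2r$ apart from each other. The quantity $v(C)\sqrt T$ is the single-task regret when only agents in $C$ are activated.

Write $\sqrt{\theta T}$ for the single-task regret of the whole network, so that $\theta\le\gamma$. The formula has the following consequences.

- Under a bound $\Delta\le s$, the minimax regret is $\widetilde\Theta(\sqrt{(\theta+s^2N)T})$ on **every** graph.
- The same rate holds when all local variances are at most $s^2$, on every regular graph and every graph of bounded average degree.
- On general graphs, the term $s^2N$ for local variances can grow by the square root of the average degree, and by no more.

Our second result (Theorem 8) is an efficient local algorithm. Among other bounds, it achieves
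$$\widetilde O\Big(\sqrt{(\gamma+\Delta^2N)\,T}\Big)$$
without knowing the graph, $\Delta$ or $T$.

The characterization has three limits. The single-task values enter as inputs; on general graphs we only place them between a packing number and a fractional domination number. The general lower bound holds for large $T$, while its combinatorial version holds for all $T\ge N$. The minimax algorithm knows the graph and the similarity constraints, and we do not claim that it is efficient. Proposition 7 shows that knowledge of the constraints cannot be dispensed with.

### 1.1 Related works

**Single-task.** Cesa-Bianchi et al. (2020) study agents that share losses with their neighbors. Van der Hoeven et al. (2022) compete with the best partition of a network, in a model with forwarding and delays, by summing comparator-adaptive learners. Gatmiry and Schneider (2024) study experts under a feedback pattern known in advance. They split the losses over chains of rounds for upper bounds, and reuse one signal on mutually invisible rounds for lower bounds. We use both ideas.

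**Multitask.** Cavallanti et al. (2010) and Cesa-Bianchi et al. (2022) couple tasks through an interaction matrix. Denevi et al. (2020) combine a shared bias with task-specific parameter-free learners, without a network. Our local algorithm uses one such bias per neighborhood.

**Chaining and aggregation.** The summing of iterates is due to Cutkosky (2019). Our treatment of the constraint follows Cutkosky and Orabona (2018) and Cutkosky (2020). Gaillard and Gerchinovitz (2015) made chaining algorithmic, and Liautaud et al. (2024) sum learners along a chaining tree. Our random partition is a variant of those of Calinescu et al. (2005) and Mendel and Naor (2007). Deriving hard distributions by duality goes back to Abernethy et al. (2009). What is new here is chaining with cells weighted by their communication cost, together with the matching lower bound.

## 2 PROBLEM SETTING

**Setting.** We use the protocol of Achddou et al. (2024). Let $G=(V,E)$ be an undirected graph on $V=[N]$, with $N\ge2$. Let $\mathcal N_i$ be the closed neighborhood of $i$ and $N_i$ its size. The minimum, maximum and average of the $N_i$ are $N_{\min}$, $N_{\max}$ and $\bar N$. Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$.

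In round $t$ an adversary activates an agent $i_t$. This agent fetches information from its neighbors and predicts $x_t\in\mathcal X$. It then observes a subgradient $g_t$ at $x_t$ of a convex loss $\ell_t$, with $\|g_t\|\le1$, and sends information to its neighbors. Message sizes are unrestricted. There is no global clock, so the memory of $j$ changes only in rounds with $i_t\in\mathcal N_j$.

The regret against $U=(U_1,\dots,U_N)\in\mathcal X^N$ is
$$R_T(U)=\sum_t\big(\ell_t(x_t)-\ell_t(U_{i_t})\big).$$
We write $T_i$ for the number of activations of $i$. The notation $\widetilde O$ hides powers of $\log N$ only, and no constant depends on $d$.

Let $\bar U_j$ be the mean of $U$ over $\mathcal N_j$, and set
$$S_j=\sum_{i\in\mathcal N_j}\|U_i-\bar U_j\|^2=\frac1{2N_j}\sum_{i,k\in\mathcal N_j}\|U_i-U_k\|^2 .$$
The local variance is $\sigma_j^2=S_j/(N_j-1)$, or $0$ if $N_j=1$. The maximum and average of the local variances are $\sigma_{\max}^2$ and $\bar\sigma^2$. Finally, $\Delta=\max_{(i,j)\in E}\|U_i-U_j\|$.

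**Preliminaries.** A *weight matrix* $w$ is nonnegative, has rows summing to one, and has $w_{ij}=0$ for $j\notin\mathcal N_i$. The result we improve is the following.

**Theorem 1** (Achddou et al., 2024, Theorem 3). *For each weight matrix $w$, there is an algorithm with*
$$R_T(U)=\widetilde O\Big(\sum_j\max_{i\in\mathcal N_j}w_{ij}\sqrt{(1+S_j)\textstyle\sum_{i\in\mathcal N_j}T_i}\Big).\tag{1}$$
*Suitable weights give $\widetilde O(\sqrt{BT})$, with $B$ any one of*
$$\gamma\big(1+\Delta^2(N_{\max}-1)\big),\quad \frac{NN_{\max}}{N_{\min}^2}\big(1+\sigma_{\max}^2(N_{\max}-1)\big),\quad \frac{N^2}{N_{\min}^2}\big(1+\bar\sigma^2(N_{\max}-1)\big).\tag{2}$$

**Definition 1.** A set of agents is *twice independent* if their closed neighborhoods are disjoint. For $C\subseteq V$, let $\alpha_2(C)$ be the largest size of a twice independent subset of $C$. Let $\gamma^*(C)$ be the minimum of $\sum_{j\in V}p_j$ over all $p\ge0$ with $\sum_{j\in\mathcal N_i}p_j\ge1$ for every $i\in C$. We write $\gamma^*=\gamma^*(V)$, so that $\gamma^*\le\min\{\gamma,N/N_{\min}\}$.

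## 3 ALGORITHM AND ANALYSIS

Both of our algorithms are instances of the following scheme.

> **Algorithm 1 (ADD).** *Requires:* finitely many learners $e$ with outputs in $\mathbb R^d$, and coefficients $a_e(i)\ge0$. In round $t$:
> 1. Obtain the output $y_t^e$ of each learner with $a_e(i_t)>0$.
> 2. Set $y_t=\sum_ea_e(i_t)y_t^e$ and predict $x_t=y_t/\max\{1,\|y_t\|\}$.
> 3. If $\|y_t\|>1$ and $\langle g_t,x_t\rangle<0$, set $\tilde g_t=g_t-\langle g_t,x_t\rangle x_t$. Otherwise set $\tilde g_t=g_t$.
> 4. Pass $\tilde g_t$ to the learners used in step 1.

**Lemma 2.** *We have $\|\tilde g_t\|\le1$. If $U\in\mathcal X^N$ and $U_i=\sum_ea_e(i)u_e$ for every activated $i$, then*
$$R_T(U)\le\sum_e\sum_ta_e(i_t)\langle\tilde g_t,y_t^e-u_e\rangle .$$

*Proof.* The vector $\tilde g_t$ is an orthogonal projection of $g_t$, which gives the first claim. By convexity, it suffices to show $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle$ for all $u\in\mathcal X$. If step 3 leaves $g_t$ unchanged, this holds because $\langle g_t,y_t-x_t\rangle\ge0$. Otherwise $\tilde g_t\perp y_t$, and
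$$\langle\tilde g_t,y_t-u\rangle=\langle g_t,x_t\rangle\langle x_t,u\rangle-\langle g_t,u\rangle\ge\langle g_t,x_t-u\rangle.\qquad\square$$

### 3.1 Adversarial Activations

We first describe what the learner is told about the tasks and the activations.

**Definition 2.** A *similarity class* $\mathcal K$ is the set of pseudometrics $\rho\le2$ on $V$ that satisfy a given family of constraints
$$\sum_{i,k}a_{ik}\,\rho(i,k)^2\le b,\qquad a_{ik},b\ge0 .$$
We write $U\in\mathcal K$ if $\rho_U(i,k)=\|U_i-U_k\|$ belongs to $\mathcal K$.

Let $\mathcal Q$ be a nonempty closed convex set of probability vectors on $V$. An activation sequence is *admissible* if, for some $q\in\mathcal Q$, we have $T_i\le Tq_i$ for all $i$. The *minimax regret* $\mathfrak R_T(\mathcal K,\mathcal Q)$ is the infimum, over randomized algorithms, of the supremum of $\mathbb E R_T(U)$ over admissible activations, losses and $U\in\mathcal K$.

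Any upper bounds on the individual $\sigma_j$, on $\bar\sigma$ or on $\Delta$ define a similarity class. Taking $\mathcal Q=\{q\}$ prescribes the counts that appear in (1), while their order remains adversarial. When $\mathcal Q$ is the whole simplex, only the horizon is prescribed, and we omit $\mathcal Q$ from the notation.

Next we quantify how hard it is for a group to learn one common task. An *input on $C$* is a finite sequence $(i_t,g_t)$ with $i_t\in C$ and $\|g_t\|\le1$. A *strategy* is a deterministic algorithm that follows the protocol on $G$ and has outputs $y_t\in\mathbb R^d$.

**Definition 3.** A vector $\mu\in\mathbb R_+^C$ is a *price* of $C$ if some strategy satisfies
$$\sum_t\langle g_t,y_t-u\rangle\le\frac{\|u\|^2}2+\frac12\sum_{i\in C}\mu_iT_i\tag{3}$$
for all inputs on $C$ and all $u\in\mathbb R^d$. For a probability vector $q$, let
$$v_q(C)^2=\inf_{\mu\text{ price of }C}\ \sum_{i\in C}\mu_iq_i,\qquad\theta(C)=\sup_qv_q(C)^2 .$$

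Applying (3) at $u/\eta$ shows that the strategy scaled by $\eta>0$ satisfies
$$\sum_t\langle g_t,\eta y_t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_{i\in C}\mu_iT_i .\tag{4}$$
By Lemma 2, the single-task minimax regret on $C$ with budgets $Tq_i$ is therefore at most $v_q(C)\sqrt T$. By Lemma 11, it is at least $\frac34v_q(C)\sqrt T$ for large $T$. Lemma 9 shows that $\alpha_2(C)\le\theta(C)\le\gamma^*(C)$.

For $r\in(0,1]$, call nonempty sets $C_1,\dots,C_n\subseteq V$ an *$r$-packing of $\mathcal K$* if a single $\rho\in\mathcal K$ satisfies $\rho(i,k)\ge2r$ whenever $i$ and $k$ lie in different sets. Define
$$\Lambda(\mathcal K,\mathcal Q)=\sup\Big\{r\sum_av_q(C_a)\ :\ q\in\mathcal Q,\ r\in(0,1],\ (C_a)\text{ an $r$-packing of }\mathcal K\Big\}.$$

**Theorem 3.** *For every $G$, $\mathcal K$, $\mathcal Q$ and $T$, a deterministic instance of ADD guarantees*
$$R_T(U)\le29\,\lceil\log_2N\rceil^2\,\Lambda(\mathcal K,\mathcal Q)\sqrt T$$
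*for all admissible activations and all $U\in\mathcal K$.*

For a known pseudometric, the algorithm clusters the agents at each scale. One single-task strategy per cell learns the correction to the previous scale. The class $\mathcal K$ does not reveal the pseudometric, so we then use a minimax argument to find one mixture of clusterings that works for the whole class.

### 3.2 Lower Bounds

Let $\Lambda_\alpha(\mathcal K)^2$ be the supremum of $r^2\sum_a\alpha_2(C_a)$ over all $r$ and all $r$-packings of $\mathcal K$.

**Theorem 4.** *For every $G$, $d$, $\mathcal K$ and $\mathcal Q$:*

1. *$\mathfrak R_T(\mathcal K,\mathcal Q)\ge\frac12\Lambda(\mathcal K,\mathcal Q)\sqrt T$ for all sufficiently large $T$.*
2. *$\mathfrak R_T(\mathcal K)\ge\frac12\Lambda_\alpha(\mathcal K)\sqrt T$ for all $T\ge N$, even if the agents share a clock and know the activation sequence in advance.*

The first claim shows that Theorem 3 is tight up to $O(\log^2N)$. In particular, it gives the optimal replacement for (1) for every graph, variance profile and frequency vector.

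### 3.3 Explicit Rates

For uniform similarity constraints, the packings can be eliminated from the formula. Let $\bar\kappa=\min\{\sqrt{\bar N},\bar N/N_{\min}\}$.

**Corollary 5.** *For every graph and every $s\in[0,1]$,*
$$\max\{\theta(V),s^2N/4\}\le\Lambda(\{\Delta\le s\})^2\le2\theta(V)+s^2N,$$
$$\max\{\theta(V),s^2N/4\}\le\Lambda(\{\sigma_{\max}\le s\})^2\le2\theta(V)+12\bar\kappa s^2N .$$

Thus the cost of communication and the cost of dissimilarity add, whereas they multiply in (2). Regular graphs have $\bar\kappa=1$, and graphs of bounded average degree have $\bar\kappa=O(1)$.

In the next cases, the single-task values can be eliminated instead.

**Corollary 6.** *For every $\mathcal K$ and $T\ge N$, we have $\mathfrak R_T(\mathcal K)=\widetilde\Theta(\Lambda_\alpha(\mathcal K)\sqrt T)$ on forests and on unit disk graphs. The same rate holds on every graph if the activation sequence is announced in advance.*

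Three natural simplifications of these results are false.

**Proposition 7.** *Let $T\ge N$.*

1. *The factor $\bar\kappa$ is necessary. For all $h\ge k$ there is a graph with $N=3kh$, $\gamma\le k+1$ and $\bar\kappa=\Theta(k)$ on which $\mathfrak R_T(\{\sigma_{\max}\le s\})=\Omega(s\sqrt{\bar\kappa NT})$ whenever $s^2\le1/k$.*
2. *For nonuniform variance profiles the two costs can multiply. For every $k$ there are a graph with $\gamma\le2k$ and a profile whose comparators can be learned with regret $O(\sqrt{kT})$ under full communication, yet $\mathfrak R_T\ge k\sqrt T/2$.*
3. *No algorithm is optimal for all profiles at once. There are graphs and families of profiles, each with $\mathfrak R_T=O(\sqrt T)$, such that every algorithm has regret $\Omega(\sqrt{NT})$ on one of the profiles.*

## 4 A LOCAL VARIANT

Adaptation to the scalar parameters in (2) is possible, and it needs only local information. We use a base learner built on an exponential potential, in the style of McMahan and Orabona (2014).

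The base learner has a parameter $\varepsilon\in(0,1]$ and a state $(Z,W)$, initially $(0,0)$. Given a weight $w>0$, it sets $W'=W+w^2$ and outputs
$$y=-\frac{\varepsilon\sqrt{W'}}{w}\exp\Big(\frac{\|Z\|^2+w^2}{4W'}\Big)\sinh\Big(\frac{w\|Z\|}{2W'}\Big)\frac Z{\|Z\|},\tag{5}$$
with $y=0$ if $Z=0$. On receiving $\tilde g$, it moves to the state $(Z+w\tilde g,W')$.

A *layer* is a weight matrix in which some rows may be replaced by zero. Let $V_k=\{i:2^k\le N_i<2^{k+1}\}$.

> **Algorithm 2 (LOCAL-ADD).** For each layer $w$ below, each agent $j\in[N]$ stores a base learner with $\varepsilon=1/j$. Run ADD, using $w_{ij}$ as the coefficient and the weight of this learner when $i$ is active.
> - *Private layer:* the identity matrix.
> - *Uniform layer $k$:* $w_{ij}=1/N_i$ for $i\in V_k$ and $j\in\mathcal N_i$.
> - *Covering layer $k$:* each $j$ stores a number $p_j^k$, initially $0$. At its first activation, $i\in V_k$ replaces $p_j^k$ by $2p_j^k+1/N_i$ for all $j\in\mathcal N_i$, repeatedly, as long as $\sum_{j\in\mathcal N_i}p_j^k<1$. It then fixes $w_{ij}=p_j^k/\sum_{j'\in\mathcal N_i}p_{j'}^k$ for $j\in\mathcal N_i$, permanently.
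> - *Optional layer:* any weight matrix supplied by the user.

The active agent fetches the relevant states, evaluates (5) and sends the updates back. Each message contains $O(d\log N)$ numbers. The covering rule is the online set cover method of Alon et al. (2009), which fits the fetch-and-send protocol.

**Theorem 8.** *Let $\kappa=\min\{\sqrt{N_{\max}},N_{\max}/N_{\min}\}$. On every graph, for all activations, horizons and $U\in\mathcal X^N$, LOCAL-ADD has $R_T(U)=\widetilde O(\sqrt{BT})$, where $B$ is the minimum of*
$$\gamma^*+N\Delta^2,\qquad\gamma^*+\min\{\kappa N,\gamma^*N_{\max}\}\,\sigma_{\max}^2,\qquad\frac N{N_{\min}}+\kappa N\bar\sigma^2.\tag{6}$$
*If a weight matrix $w$ is supplied, then also*
$$R_T(U)=\widetilde O\Big(\sum_j\sqrt{(1+S_j)\textstyle\sum_iw_{ij}^2T_i}\Big).\tag{7}$$

Bound (7) implies (1). Up to constants, the first entry of (6) is at most the first entry of (2), because $N\le\gamma N_{\max}$. The second entry is smaller than its counterpart by a factor of at least $N_{\max}/N_{\min}$, and the third by a factor of at least $N/N_{\min}$. By Corollary 5, the first entry is minimax optimal up to logarithms whenever $\gamma^*=\widetilde O(\alpha_2(V))$.

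**Remark 1** (No choice of weights in (1) suffices). Let $k$ be even. Take $k$ hubs, each with $k$ private leaves, and join every hub to the same $k^2$ further agents. Give half of these further agents the task $\mathbf e_1/\sqrt k$ and half the task $-\mathbf e_1/\sqrt k$. All other tasks are $0$, so $S_j=k$ at each hub. Activate each leaf $T/k^2$ times.

Let $a=\max_iw_{ij}$ for a hub $j$. In (1), this hub contributes at least $a\sqrt T$ and its leaves contribute at least $(1-a)\sqrt T$. So (1) is of order at least $k\sqrt T=\Theta(\sqrt{NT})$ for every $w$. In contrast, (6) gives $\widetilde O(N^{1/4}\sqrt T)$.

**Remark 2** (Stochastic activations). If the activations are i.i.d. with law $q$, Jensen's inequality replaces $T_i$ by $q_iT$ in the expectation of (7). This is the general stochastic bound of Achddou et al. (2024), obtained without tuning to $q$. Their stochastic bound $\widetilde O(\sqrt{\alpha(1+N_{\max}\sigma_{\max}^2)T})$, with $\alpha\ge\gamma^*$ the independence number, follows from (6) even for adversarial activations.

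## 5 CONCLUSION

On any network, the multitask minimax regret is determined up to $O(\log^2N)$ by the single-task regrets of subsets of agents. It would be useful to remove the logarithmic gap and to attain Theorem 3 with short messages. We also leave open the corresponding formula for stochastic activations, where the groups cannot be activated one after another.

## A Technical Proofs (Results from Section 3)

For an input, write $Z=\sum_tg_t$. Maximizing over $u$ shows that (3) is equivalent to
$$2\sum_t\langle g_t,y_t\rangle+\|Z\|^2\le\sum_i\mu_iT_i .\tag{8}$$
Gradient descent, $y_t=-\sum_{s<t}g_s$, makes the left side equal to $\sum_t\|g_t\|^2$. We write $q(C)=\sum_{i\in C}q_i$.

**Lemma 9.**

1. $\alpha_2(C)\le\theta(C)\le\gamma^*(C)\le|C|$. *Also* $v_q(\{i\})=\sqrt{q_i}$ *and* $v_q(V)\ge1$.
2. *For disjoint sets,* $\sup_q\sum_av_q(C_a)=(\sum_a\theta(C_a))^{1/2}$.
3. *The set functions $v_q$ and $\theta$ are monotone and subadditive.*

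*Proof.* (1) Let $I\subseteq C$ be twice independent. Activate each agent of $I$ once, with a common random gradient $\pm\mathbf e_1$. No output depends on the sign, so averaging (8) gives $\sum_{i\in I}\mu_i\ge|I|^2$ for every price. Taking $q$ uniform on $I$ gives $\theta(C)\ge|I|$. Singletons give $\mu_i\ge1$, hence $v_q(V)\ge1$. Together with gradient descent, they also give $v_q(\{i\})=\sqrt{q_i}$.

Let $p$ attain $P=\gamma^*(C)$. For $i\in C$ and $j\in\mathcal N_i$, set $w_{ij}=p_j/\sum_{k\in\mathcal N_i}p_k\le p_j$. Each $j$ with $p_j>0$ runs gradient descent, scaled by $P/p_j$, on the vectors $w_{i_tj}g_t$. The active agent averages the outputs with weights $w_{i_tj}$. The regret is at most
$$\sum_{j:p_j>0}\Big(\frac{p_j\|u\|^2}{2P}+\frac P{2p_j}\sum_iw_{ij}^2T_i\Big)\le\frac{\|u\|^2}2+\frac P2\sum_iT_i .$$
So the constant vector $P$ is a price.

(2) The quantity $v_q(C)^2$ depends only on the restriction of $q$ to $C$ and is homogeneous of degree one in it. Its supremum at a given mass $q(C)$ is therefore $\theta(C)q(C)$. Optimize the masses by Cauchy–Schwarz.

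(3) Monotonicity follows by restricting strategies. Let $C,C'$ be disjoint, with prices $\mu,\mu'$, and let $a\in(0,1)$. Run their strategies separately, scaled by $1/a$ and $1/(1-a)$. By (4), $(\mu/a,\mu'/(1-a))$ is a price of $C\cup C'$. Optimizing gives $v_q(C\cup C')\le v_q(C)+v_q(C')$. The claim for $\theta$ now follows from part 2. $\square$

In particular, $1\le\Lambda(\mathcal K,\mathcal Q)\le\sqrt N$, and
$$\Lambda(\mathcal K)^2=\sup\Big\{r^2\sum_a\theta(C_a):(C_a)\text{ an $r$-packing of }\mathcal K\Big\}.\tag{9}$$

### A.1 Proof of Theorem 3

Let $m=\lceil\log_2N\rceil$ and $\Lambda=\Lambda(\mathcal K,\mathcal Q)$.

**Lemma 10.** *For any pseudometric $\rho$ on $V$ and any $s>0$, there is a random family of sets $C$, with centers $c(C)\in V$, such that:*

- *points of different sets are more than $s$ apart;*
- *each set lies within distance $ms$ of its center;*
- *each agent is covered with probability exactly $1/2$.*

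*Proof.* Draw a uniformly random order on $V$ and an independent uniform $k\in[m]$. Let $c(i)$ be the first point of the closed ball $B(i,ks)$. Keep $i$ if $\rho(i,c(i))\le(k-1)s$, and group the kept points by center.

If $i,i'$ are kept and $c(i)$ precedes $c(i')$, then $\rho(i',c(i))>ks$, so $\rho(i,i')>s$. By the AM–GM inequality, $i$ is kept with probability
$$\frac1m\sum_{k=1}^m\frac{|B(i,(k-1)s)|}{|B(i,ks)|}\ge N^{-1/m}\ge\frac12 .$$
Discard kept points independently, with the probabilities needed to make this exactly $1/2$. $\square$

**Designs.** A *design* is a finite list of components $e$. Each has a set $C_e$, a strategy with price $\mu_e$ on $C_e$, numbers $\lambda_e,\eta_e>0$, and a map $u_e(U)$ of the form $U_c$ or $U_c-U_{c'}$. We require
$$U_i=\sum_{e:\,i\in C_e}\lambda_eu_e(U)\qquad\text{for all }U\text{ and }i.\tag{10}$$
Set $b_e(\rho)=1$ for maps of the first form, and $b_e(\rho)=\rho(c,c')$ for maps of the second.

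Run ADD with $a_e(i)=\lambda_e\mathbf 1\{i\in C_e\}$ and with strategy $e$ scaled by $\eta_e$. If $T_i\le Tq_i$ for all $i$, then Lemma 2 and (4) give $R_T(U)\le\phi(\rho_U,q)$, where
$$\phi(\rho,q)=\sum_e\lambda_e\Big(\frac{b_e(\rho)^2}{2\eta_e}+\frac{\eta_eT}2\sum_{i\in C_e}\mu_{e,i}q_i\Big).$$
This function is affine in $(\rho^2,q)$, where the square is entrywise.

**A design for fixed $(\rho,q)\in\mathcal K\times\mathcal Q$.** For $l=0,\dots,m$, let $r_l=2^{-l}$. Draw independent families $\mathcal F_l$ from Lemma 10 with $s=2r_l$. Put
$$M_l(i)=2\,\mathbb E\sum_{C\in\mathcal F_l}\mathbf 1\{i\in C\}\,U_{c(C)} .$$
Every coverage probability is $1/2$, so for all $U$ we have
$$M_l(i)-M_{l-1}(i)=4\,\mathbb E\sum_{C\in\mathcal F_l,\ C'\in\mathcal F_{l-1}}\mathbf 1\{i\in C\cap C'\}\,(U_{c(C)}-U_{c(C')}),$$
$$U_i-M_m(i)=2\,\mathbb E\sum_{C\in\mathcal F_m}\sum_{k\in C}\mathbf 1\{i=k\}\,(U_k-U_{c(C)}).$$
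The expectations are finite sums. Adding these identities to the definition of $M_0(i)$ gives a representation (10), whose sets are the $C\in\mathcal F_0$, the nonempty $C\cap C'$, and singletons. We bound $\sum_e\lambda_eb_e(\rho)v_q(C_e)$ level by level.

- The family $\mathcal F_0$ is a $1$-packing, so it contributes at most $2\Lambda$.
- At level $l\ge1$, the nonempty intersections form an $r_l$-packing. A common point of $C$ and $C'$ shows that $b_e\le2mr_l+2mr_{l-1}=6mr_l$. The contribution is at most $24m\Lambda$.
- Each singleton has total weight one and $b_e\le2mr_m\le2m/N$. The contribution is at most $(2m/N)\sum_i\sqrt{q_i}\le2m\Lambda$.

The total is at most $28m^2\Lambda$. The infimum of $\phi(\rho,q)$ over scales and prices is $\sqrt T\sum_e\lambda_eb_e(\rho)v_q(C_e)$. Hence some design has $\phi(\rho,q)<H$, where $H=29m^2\Lambda\sqrt T$.

**One design for all $(\rho,q)$.** The set $\mathcal D=\{(\rho^2,q):\rho\in\mathcal K,\ q\in\mathcal Q\}$ is compact. It is convex because $\sqrt{a\rho_1^2+(1-a)\rho_2^2}$ is a pseudometric, by Minkowski's inequality.

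The open sets $\{\phi<H\}$ cover $\mathcal D$. So finitely many designs satisfy $\max_{\mathcal D}\min_n\phi_n<H$. The $\phi_n$ are affine, and the minimax theorem gives a probability vector $p$ with $\max_{\mathcal D}\sum_np_n\phi_n<H$.

Merge the designs with $p_n>0$, multiplying the weights $\lambda_e$ of design $n$ by $p_n$. The result satisfies (10), and its function is $\sum_np_n\phi_n$. $\square$

### A.2 Proof of Theorem 4

A finitely supported random input is *fair* if $\mathbb E\sum_t\langle g_t,y_t\rangle=0$ for every strategy. We use three facts.

- A fair input has $\mathbb EZ=0$, as constant strategies show.
- Applying a fixed orthogonal map to all gradients preserves fairness, and so do finite mixtures.
- A fair input remains fair if we append a continuation that is fair conditionally on it. Indeed, a fixed prefix only changes the initial memories, so any strategy acts on the continuation as another strategy.

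**Lemma 11.** *Fix $C$ and $q$. For all large $T$, there is a fair input on $C$ with $T_i\le Tq_i$ surely for all $i$, and with*
$$\mathbb E|\langle Z,\mathbf e_k\rangle|\ge\tfrac34v_q(C)\sqrt{T/d}\qquad\text{for all }k\in[d].$$
*In particular, by Jensen's inequality, $\mathbb E\|Z\|\ge\frac34v_q(C)\sqrt T$.*

*Proof.* By Lemma 9, deleting agents with $q_i=0$ does not change $v=v_q(C)$. So assume that $C\ne\emptyset$ and $q>0$ on $C$. Then $v>0$. Let $c=0.99$.

*Views.* Define the view $\omega_t$ of round $t$ recursively. It consists of $i_t$ and, for each $j\in\mathcal N_{i_t}$, the ordered list of pairs $(\omega_s,g_s)$ over earlier rounds with $i_s\in\mathcal N_j$. By induction, the memory of $j$ under any strategy is a function of its list. Conversely, agents can store and transmit these lists. So strategies are exactly the maps $\omega\mapsto y(\omega)$.

*An infeasible linear system.* Take as unknowns $\mu$ and all the vectors $y(\omega)$. Impose $\mu\ge0$, $\sum_i\mu_iq_i\le cv^2$, and (8) for every input on $C$. Each inequality involves finitely many unknowns. The system is infeasible by the definition of $v$.

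Each unknown is bounded by some finite subsystem. This is clear for $\mu$. For $y(\omega)$, use induction on the length of a shortest input whose last round has view $\omega$. Replacing its last gradient by $\pm\mathbf e_k$ leaves all views unchanged. The resulting $2d$ inequalities bound $y(\omega)$ in terms of $\mu$ and the outputs at earlier views.

These bounds define a product of compact intervals. Suppose every finite subsystem were feasible. Given one, add the subsystems that bound its unknowns, solve, and reset all other unknowns to zero. This produces a solution of the given subsystem inside the product. By Tychonoff's theorem, the whole system would then be feasible. Hence some finite subsystem is infeasible.

*A fair block.* Farkas' lemma gives finitely many multipliers $\pi\ge0$ for the inequalities (8), and a multiplier $\tau\ge0$ for $\sum_i\mu_iq_i\le cv^2$. They make the coefficient of every $y(\omega)$ vanish, and they satisfy
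$$\sum\pi\,T_i\le\tau q_i\quad(i\in C),\qquad\sum\pi\,\|Z\|^2>c\tau v^2 ,$$
where the sums run over inputs. These inequalities force $\pi\ne0$ and $\tau>0$. Rescale so that $\pi$ is a probability distribution. It is fair because the coefficients vanish.

Apply a uniformly random cyclic shift of the $d$ coordinates to the whole input. We obtain a fair *block* with $\mathbb ET_i\le\tau q_i$ and $\mathbb E\langle Z,\mathbf e_k\rangle^2\ge c\tau v^2/d$ for every $k$.

*Repetition.* Let $M$ bound the length of a block. Concatenate $\lfloor cT/\tau\rfloor$ independent blocks, but stop before any block at whose start some $i\in C$ has $T_i+M>Tq_i$. This input is fair and respects the budgets. By the law of large numbers, the probability of stopping early tends to zero.

By the central limit theorem, $\langle Z,\mathbf e_k\rangle/\sqrt T$ converges in law to a centered Gaussian of variance at least $c^2v^2/d$. Therefore
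$$\liminf_T\ \mathbb E|\langle Z,\mathbf e_k\rangle|/\sqrt T\ \ge\ c\sqrt{2/\pi}\;v/\sqrt d\ >\ \tfrac34v/\sqrt d.\qquad\square$$

**Comparators from packings.** Let $(C_a)$ be an $r$-packing with pseudometric $\rho$, and let $u_a$ be any unit vectors. Set
$$U_i=\sum_a\big(r-\rho(i,C_a)\big)_+\,u_a .\tag{11}$$
At most one term is nonzero. So $U\in\mathcal X^N$, and $U_i=ru_a$ on $C_a$. If $i$ and $k$ have nonzero terms with indices $a\ne b$, then
$$\|U_i-U_k\|\le2r-\rho(i,C_a)-\rho(k,C_b)\le\rho(i,k).$$
In all other cases $\|U_i-U_k\|\le\rho(i,k)$ because each term is $1$-Lipschitz. The constraints of $\mathcal K$ have nonnegative coefficients, so $U\in\mathcal K$.

**First claim.** Choose $q\in\mathcal Q$ and an $r$-packing with $r\sum_av_q(C_a)\ge\frac23\Lambda$. Concatenate independent inputs from Lemma 11 for $C_1,C_2,\dots$, with gradient sums $Z_1,Z_2,\dots$, and use linear losses. The result is admissible and fair. Conditioning on its random seed shows that any algorithm has expected loss zero.

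Choose the $u_a$ in (11) so that $\langle Z_a,u_a\rangle=-\|Z_a\|$. The expected regret is
$$r\sum_a\mathbb E\|Z_a\|\ge\tfrac34\cdot\tfrac23\Lambda\sqrt T=\tfrac12\Lambda\sqrt T .$$

**Second claim.** Given an $r$-packing, choose a largest twice independent set $I_a\subseteq C_a$ for each $a$. Let $n=\sum_a|I_a|\le N$ and $h=\lfloor T/n\rfloor\ge T/(2n)$. For each $a$ in turn, draw $h$ fresh uniform gradients $\pm\mathbf e_1$, and present this same sequence to every agent of $I_a$.

The activation sequence is deterministic. During phase $a$, no agent of $I_a$ can hear from another, so the expected loss is zero. By Khintchine's inequality, a sum of $h$ random signs has expected modulus at least $\sqrt{h/2}$. So (11) gives expected regret at least $rn\sqrt{h/2}\ge\frac r2\sqrt{nT}$. $\square$

### A.3 Proof of Corollary 5

**Lemma 12.** *If agents in different sets $C_a$ have disjoint closed neighborhoods, then $\sum_a\theta(C_a)\le2\theta(V)$.*

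*Proof.* Fix $q$ and take independent inputs from Lemma 11, with sums $Z_a$. Let $D_a$ be a diagonal sign matrix with $D_aZ_a=|Z_a|$, the entrywise modulus. Draw an independent uniform diagonal sign matrix $D$. Multiply the gradients of input $a$ by $DD_a$, and concatenate the inputs.

For each $a$, the matrix $DD_a$ is independent of input $a$, so the transformed input is fair. The views of agents in $C_a$ depend only on this transformed input. Hence the concatenation is fair. Its gradient sum is $D\sum_a|Z_a|$.

For any price $\mu$ of $V$, averaging (8) gives
$$T\sum_i\mu_iq_i\ge\mathbb E\Big\|\sum_a|Z_a|\Big\|^2\ge\Big\|\sum_a\mathbb E|Z_a|\Big\|^2\ge\frac{9T}{16}\Big(\sum_av_q(C_a)\Big)^2 .$$
Take the infimum over $\mu$ and then the supremum over $q$, and apply Lemma 9(2). $\square$

We now bound (9). The single set $V$ gives the lower bound $\theta(V)$. For $s>0$, the pseudometric equal to $s$ off the diagonal belongs to both classes. It makes the singletons an $(s/2)$-packing, which gives $s^2N/4$.

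For the upper bounds, fix an $r$-packing $(C_a)$ with pseudometric $\rho$.

**The class $\Delta\le s$.** If $r\le s$, then $r^2\sum_a\theta(C_a)\le s^2N$. If $r>s$, agents whose neighborhoods intersect are within distance $2s<2r$, so Lemma 12 applies.

**The class $\sigma_{\max}\le s$.** The constraint at $j$ is $\sum_{i,k\in\mathcal N_j}\rho(i,k)^2\le2s^2N_j(N_j-1)$. Averaging over $k$ gives a point $c_j$ with
$$\sum_{i\in\mathcal N_j}\rho(i,c_j)^2\le2s^2N_j .\tag{12}$$
We split the agents of the packing into three types and use the subadditivity of $\theta$.

*Type 1: $\rho(i,j)<r$ for all $j\in\mathcal N_i$.* Such agents in different sets have disjoint neighborhoods. By Lemma 12, they contribute at most $2\theta(V)$ to (9).

Any other agent $i$ has a neighbor $j\ne i$ with
$$r^2\le\rho(i,j)^2\le2\rho(i,c_i)^2+2\rho(j,c_i)^2\le4s^2N_i .$$
If such agents exist, then $s>0$ and they all have $N_i\ge h$, where $h=r^2/(4s^2)$.

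*Type 2: not of type 1, and $\rho(i,c_j)<r$ for at least half of the $j\in\mathcal N_i$.* The sets $J_a=\{j:\rho(c_j,C_a)<r\}$ are disjoint. Weight $2/h$ on each point of $J_a$ fractionally dominates the type 2 agents of $C_a$. By Lemma 9(1), this type contributes at most $r^2\cdot2N/h=8s^2N$.

*Type 3: the remaining $n$ agents.* They contribute at most $r^2n$. Summing (12) over $j$ gives a total of at most $2s^2N\bar N$, and each type 3 agent $i$ accounts for at least $r^2N_i/2$ of it. Hence
$$r^2n\le\frac{4s^2N\bar N}{\max\{h,N_{\min}\}} .$$
Also $r^2n\le r^2N=4s^2Nh$. Since $\min\{h,\bar N/h\}\le\sqrt{\bar N}$, we obtain $r^2n\le4\bar\kappa s^2N$.

Add the three contributions and use $\bar\kappa\ge1$. $\square$

### A.4 Proof of Corollary 6

The lower bounds are the second claim of Theorem 4. For the two graph families, by (9), Lemma 9 and Theorem 3, it suffices to show $\gamma^*(C)=O(\alpha_2(C))$ for all $C$.

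**Forests.** Root each tree. Repeatedly take a deepest undominated $i\in C$, and add its parent to the dominating set (or $i$ itself, if it is a root). This dominates every remaining agent of $C$ within two hops of $i$. The chosen agents $i$ are therefore twice independent, and $\gamma^*(C)\le\alpha_2(C)$.

**Unit disk graphs.** Here agents are points of the plane, adjacent when at distance at most one. The disks of radius $2$ around a maximal twice independent subset of $C$ cover $C$. Each disk is covered by $36$ squares of side $2/3$, and the agents in one square form a clique. So $\gamma^*(C)\le36\alpha_2(C)$.

**Announced activations.** Consider the rounds with $i_t\in C$. Order them by the transitive closure of the relation "$s<t$ and $\mathcal N_{i_s}\cap\mathcal N_{i_t}\ne\emptyset$". The view of a round contains the gradients of all its predecessors.

An antichain has size at most $\alpha_2(C)$. By Dilworth's theorem, the rounds split into $n\le\alpha_2(C)$ chains, which can be fixed in advance. Gradient descent on each chain, scaled by $n$, satisfies (3) with the constant price $\alpha_2(C)$.

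The argument of Section A.1 now applies with these prices, that is, with $\sqrt{\alpha_2(C)q(C)}$ in place of $v_q(C)$. By Cauchy–Schwarz, this replaces $\Lambda$ by $\Lambda_\alpha$. $\square$

### A.5 Proof of Proposition 7

**First claim.** Let $A$ consist of $k$ groups of $h$ agents. Join each group completely to its own $h$ hubs. Join all $kh$ hubs completely to $kh$ further agents. One hub per group and one further agent dominate the graph. We have $N_{\min}=h+1$ and $\bar N=\Theta(kh)$, so $\bar\kappa=\Theta(k)$.

Let $r^2=s^2k/2$, and set $\rho(i,i')=r(\mathbf 1_A(i)+\mathbf 1_A(i'))$ for $i\ne i'$. The local variance of $\rho$ at $j$ is at most
$$2r^2|A\cap\mathcal N_j|/N_j\le2r^2/k=s^2 .$$
The singletons of $A$ form an $r$-packing. So $\Lambda_\alpha^2\ge r^2kh=s^2kN/6$, and Theorem 4 applies.

**Second claim.** Take agents $x_{ab}$, $c_{ab}$ and $h_b$ for $a,b\in[k]$. Join $x_{ab}$ to $c_{ab}$ and to $h_b$, and make each set $\{c_{ab}:b\in[k]\}$ a clique. The agents $h_b$ and $c_{a1}$ dominate the graph.

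Require zero local variance at every $c_{ab}$. Comparators are then constant on each set $C_a=\{x_{ab},c_{ab}:b\in[k]\}$. Under full communication, $2k$ learners suffice, which gives regret $O(\sqrt{kT})$. However, the $C_a$ form a $1$-packing, and each set $\{x_{ab}:b\in[k]\}$ is twice independent. So $\Lambda_\alpha\ge k$.

**Third claim.** Take three cliques $\{x_l\}$, $\{c_l^+\}$ and $\{c_l^-\}$, indexed by $l\in[n]$ with $n\ge3$. Join $x_l$ to $c_l^+$ and $c_l^-$. For each sign vector $\xi$ with $\xi_1=+$ and $\xi_2=-$, let $\mathcal K_\xi$ require zero local variance at every $c_l^{\xi_l}$. Its comparators are constant on four known cliques that partition $V$, so $\mathfrak R_T(\mathcal K_\xi)=O(\sqrt T)$.

The class $\mathcal K_\xi$ contains the comparator equal to $\pm\mathbf e_1$ on the $c_l^\pm$ and to $\xi_l\mathbf e_1$ on $x_l$. Activate each $x_l$ with $l\ge3$ for $\lfloor T/n\rfloor$ rounds, with independent uniform gradients $\pm\mathbf e_1$. Every algorithm has expected loss zero, while the best $\xi$ in hindsight has expected loss $-\Omega(\sqrt{nT})$. $\square$

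## B Technical Proofs (Results from Section 4)

### B.1 The Base Learner and the Covering Rule

**Lemma 13.** *Suppose the base learner receives weights $w_t$ and vectors $\tilde g_t$ of norm at most one. Then, for all $\|u\|\le2$,*
$$\sum_tw_t\langle\tilde g_t,y_t-u\rangle\le\Big(4\varepsilon+\|u\|\sqrt{8\ln(3/\varepsilon)}\Big)\sqrt{\textstyle\sum_tw_t^2}.$$

*Proof.* Let $\Phi(Z,W)=\varepsilon\sqrt W\exp(\|Z\|^2/(4W))$, with $\Phi(0,0)=0$. Consider one step. Put $h=w\tilde g$, $\delta=w^2/W'$ and $x=\|Z\|^2/(4W)$, with $x=0$ at the first step.

We have $\|Z+h\|^2\le\|Z\|^2+2\langle Z,h\rangle+w^2$. For $|\xi|\le1$ we also have $e^{b\xi}\le e^{b^2/2}+\xi\sinh b$. Apply this with $b=w\|Z\|/(2W')$ and $b\xi=\langle Z,h\rangle/(2W')$. The output (5) cancels the term in $\sinh b$, and so
$$\Phi(Z+h,W')+\langle h,y\rangle\le\varepsilon\sqrt{W'}\,e^{\beta x+\delta/4},\qquad\beta=(1-\delta)(1+\delta/2).$$
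Here $\beta\le\sqrt{1-\delta}$ and $\delta/2\le1-\beta\le\delta$. By convexity,
$$e^{\beta x+\delta/4}\le\beta e^x+(1-\beta)e^{1/2}\le\sqrt{1-\delta}\,e^x+2\delta .$$
Therefore $\Phi(Z+h,W')+\langle h,y\rangle\le\Phi(Z,W)+2\varepsilon w^2/\sqrt{W'}$.

Now let $(Z,W)$ be the final state and $z=\|Z\|/\sqrt W$. The terms $w^2/\sqrt{W'}$ sum to at most $2\sqrt W$. So the regret is at most
$$\sqrt W\,\big(4\varepsilon+\|u\|z-\varepsilon e^{z^2/4}\big).$$
If $z^2\le8\ln(3/\varepsilon)$, the claim follows. Otherwise $\varepsilon e^{z^2/4}\ge3e^{z^2/8}\ge2z\ge\|u\|z$, and it follows again. $\square$

Let $L=1+\lfloor\log_2N_{\max}\rfloor$. At most $L$ of the classes $V_k$ are nonempty.

**Lemma 14.** *At all times, $\sum_jp_j^k\le2L\gamma^*(V_k)$.*

*Proof.* Each iteration of the covering rule increases the sum by less than $2$. After $n$ iterations involving $j$, we have $p_j^k\ge(2^n-1)/N_{\max}$. A further one requires $p_j^k<1$, so $j$ is involved in at most $L$ iterations.

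Let $\nu_i$ be the number of iterations performed by $i$, and let $p^*$ attain $\gamma^*(V_k)$. Then
$$\sum_{i\in V_k}\nu_i\le\sum_jp_j^*\sum_{i\in\mathcal N_j\cap V_k}\nu_i\le L\gamma^*(V_k).\qquad\square$$

### B.2 Proof of Theorem 8

Fix the activation sequence, and set the covering rows of agents that are never activated to zero. For a layer $w$, let $W_j^w=\sum_iw_{ij}^2T_i$. Since $\sum_jW_j^w\le T$, Cauchy–Schwarz gives $\sum_j(4/j)\sqrt{W_j^w}\le6\sqrt T$. There are at most $2L+2$ nonzero layers.

Choose vectors $u_j^w\in\mathcal X$ for the nonprivate layers. Assign to the private learner of $i$ the residual $\zeta_i=U_i-\sum_w\sum_jw_{ij}u_j^w$. All the choices below satisfy $\|\zeta_i\|\le2$. Lemmas 2 and 13 then give
$$R_T(U)=\widetilde O\Big(\sqrt T+\sum_w\sum_j\|u_j^w\|\sqrt{W_j^w}+\sum_i\|\zeta_i\|\sqrt{T_i}\Big).\tag{13}$$

**Proof of (7).** Take $u_j^w=\bar U_j$ in the supplied layer, and zero in the other nonprivate layers. Then
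$$\sum_i\|\zeta_i\|\sqrt{T_i}\le\sum_j\sum_{i\in\mathcal N_j}w_{ij}\sqrt{T_i}\,\|U_i-\bar U_j\|\le\sum_j\sqrt{S_jW_j^w}.$$
Minkowski's inequality gives $\sqrt T\le\sum_j\sqrt{W_j^w}$. Substituting both bounds into (13) proves (7).

**Proof of (6).** We use either all the covering layers or all the uniform layers, with vectors $u_j^k$, and zero in the other nonprivate layers. Let $n_k=\min_{i\in V_k}N_i$. For a covering layer, let $p_j^k$ denote the final value of the stored number. For a uniform layer, put $p_j^k=1/n_k$. In both cases $w_{ij}\le p_j^k$ for $i\in V_k$.

Let $P_k=\sum_jp_j^k$. Uniform layers have $P_k=N/n_k\le N/N_{\min}$. By Lemma 14, covering layers have $P_k\le2L\min\{\gamma^*,N/n_k\}$. Set
$$F_k=\sum_{i\in V_k}\sum_jw_{ij}\|U_i-u_j^k\|^2 .$$
In layer $k$ we have $W_j^w\le p_j^k\sum_{i\in V_k}w_{ij}T_i$. By convexity, the sum of $\|\zeta_i\|^2$ over activated agents is at most $\sum_kF_k$. Applying Cauchy–Schwarz to both sums in (13) yields
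$$R_T(U)=\widetilde O\Big(\sqrt{T\big(1+\textstyle\sum_kP_k+\sum_kF_k\big)}\Big).$$

For each class we have two choices.

- **Choice A:** $u_j^k=U_j$. Then $F_k\le|V_k|\Delta^2$. Also $\|U_i-U_j\|^2\le2S_i$ for $j\in\mathcal N_i$, and $N_i<2n_k$ on $V_k$. Hence $F_k\le4n_k\sum_{i\in V_k}\sigma_i^2$.
- **Choice B:** $u_j^k=\bar U_j$. Then $F_k\le\sum_jp_j^kS_j\le P_kN_{\max}\sigma_{\max}^2$. For a uniform layer, the middle expression is also at most $(N_{\max}/n_k)N\bar\sigma^2$.

Choice A on all covering layers gives $\gamma^*+N\Delta^2$. Choice B on all covering layers gives $\gamma^*+\gamma^*N_{\max}\sigma_{\max}^2$.

For the two remaining bounds, use A when $n_k<\sqrt{N_{\max}}$ and B otherwise. In the first case $N_{\min}<\sqrt{N_{\max}}$, so $n_k<\sqrt{N_{\max}}=\kappa$. In the second case $N_{\max}/n_k\le\kappa$. The covering layers then give $\gamma^*+\kappa N\sigma_{\max}^2$, and the uniform layers give $N/N_{\min}+\kappa N\bar\sigma^2$, up to logarithmic factors. $\square$
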